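# On the Number of Exact Sweeps Needed to Solve a Markovian Decision Process, With and Without Simulation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study finite average reward decision processes, with rewards in $[0,1]$, in which every policy reaches a reference state within $\tau$ expected steps. A *sweep* computes exactly the one-step expectation of a vector at every state-action pair. Suppose that each pair may also be simulated at most $m$ times. We show that the worst-case number $k$ of sweeps that a randomized algorithm needs to find a nearly optimal policy satisfies $k+1\asymp\min\{\sqrt\tau,\,1+\tau/m\}$, up to polylogarithmic factors. In particular, about $\sqrt\tau$ sweeps are necessary and sufficient without a simulator. The lower bound uses problems of size polynomial in $\tau$. It persists when sweeps may be replaced by policy evaluations with arbitrary errors of inverse polynomial size.

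**1. Introduction.** Burnetas and Katehakis [4] divide the work of policy improvement between two operations. Simulation replaces the solution of the evaluation equations, and exact one-step expectations turn the estimates into bounds that hold with certainty. They prove that the method terminates. Their work leaves open how much exact computation simulation can replace, and whether anything is lost by giving up the linear equations.

In this paper we answer these questions in the worst case. Call the computation of all one-step expectations of one vector a sweep. Let $\tau$ bound the expected time to reach a reference state under every policy, and allow at most $m$ simulated transitions from each state-action pair. The number $k$ of sweeps needed to find an $\epsilon$-optimal policy, $\epsilon\le1/3$, satisfies

$$k+1\asymp\min\{\sqrt\tau,\ 1+\tau/m\},\tag{1.1}$$

up to factors polylogarithmic in $\tau$, $1/\epsilon$ and the number of pairs.

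Specifically, (1.1) has three consequences, each up to such factors.

1. Randomization accelerates value iteration to $\sqrt\tau$ sweeps, with no reversibility assumption, and no further acceleration is possible.
2. Fewer than $\sqrt\tau$ simulated transitions per pair save nothing. From there up to $m=\tau$, the number of sweeps is inversely proportional to $m$.
3. By a strengthening of the lower bound, solving the evaluation equations to inverse polynomial accuracy is worth no more than a sweep in the worst case.

The algorithm certifies every policy it returns, as in [4]. The results count accesses to the transition law, and the lower bound does not concern running time.

Section 2 defines the model. Section 3 gives an algorithm that reuses one stored set of simulated transitions, assuming an estimation procedure with two properties. Section 4 constructs that procedure and shows how sweeps can manufacture simulated transitions. Section 5 proves the lower bound and carries (1.1) over to discounted problems.

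The lower bound rests on the following observation. The optimal controller knows the transition law, so it can exploit many small biases that an algorithm cannot see unless it already knows their direction. We build a chain of stages in which each stage hides the direction needed for the next. Since the optimality operator cannot amplify differences, a signal could be expected to fade along such a chain. We prevent this by making the controller state the hidden direction and holding it to its statements with random fingerprints.

For discounted problems with horizon $H$, methods whose iterates stay in the span of earlier residuals need order $H$ sweeps [8, 13]. Combinations of sweeps and samples were developed in [16, 10]. The closest result is that of Jin, Karmarkar, Sidford and Wang [11], who obtain about $H/\sqrt m$ sweeps by reusing samples. Section 3 follows their plan, with the random rounding of [15]. Our estimation procedure uses the truncation of [10] and is related to the recent optimal model-free methods [17, 18]. Given these works, the upper bound $\tau/m$ with a simulator might be expected. The main new points are the removal of the simulator and the matching lower bound.

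Our sampler adapts precision sampling [1, 9]. The lower bound borrows hidden-direction distributions from [6, 3], and the idea of a verifier with little memory from interactive proofs [7]. Earlier lower bounds for unrestricted algorithms concern reading entries of the model [5], or products with matrices that are not stochastic [2].

**2. The Model and the Access Operations.** Let $S$ be a set of $n\ge2$ states, with finite action sets $A(x)$ and $N$ state-action pairs in all. The rewards satisfy $0\le r(x,a)\le1$, and $p_x(a)$ is the row vector of transition probabilities. Let $\mathcal D$ be the set of deterministic stationary policies. Fix a state $0$, and let $\mu^f(x)$ be the expectation of $\min\{t\ge1:X_t=0\}$ under $f$, starting from $x$.

**Assumption 2.1** A number $\tau$ is known such that $\mu^f(x)\le\tau$ for all $f\in\mathcal D$ and $x\in S$.

Each $f\in\mathcal D$ then has an average reward $g_f$ and differential rewards $h_f$, with $h_f(0)=0$. Let
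$$(Th)(x)=\max_a\{r(x,a)+p_x(a)h\}.$$
The equation $g^*+h^*=Th^*$ has a solution, and $g^*$ is the optimal average reward [14, Chapter 8]. A policy $f$ is *$\epsilon$-optimal* if $g^*-g_f\le\epsilon$.

An algorithm knows $S$, $A(\cdot)$, $r$ and $\tau$. It may randomize and compute exactly with real numbers, and it outputs a policy in $\mathcal D$. It learns about the transition law through the following operations, chosen adaptively.

- A *sweep* takes $v\in\mathbb R^S$ and returns $p_x(a)v$ for every pair $(x,a)$.
- A *simulation* takes a pair and returns an independent draw from $p_x(a)$. Each pair may be simulated at most $m$ times, as in the parallel sampling model of [12].
- An *evaluation with tolerance $e$* takes $f\in\mathcal D$ and returns $g_f$ and $h_f$, with error at most $e$ in each coordinate. The errors may depend on the problem, the history and all the simulator's draws. This operation is used only to strengthen the lower bound.

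For vectors on $S$, let $\|\cdot\|$ be the maximum norm, $\mathrm{sp}(v)=\max v-\min v$, and $\mathrm{res}(h)=\mathrm{sp}(Th-h)$. The following standard bounds are the counterpart of [4, Lemma 4.5].

**Lemma 2.2** *Let $\eta=Th-h$, and let $f$ attain the maxima in $Th$. Then*

1. $\min\eta\le g_f\le g^*\le\max\eta$;
2. $\mathrm{sp}(h-h^*)\le\tau\,\mathrm{res}(h)$.

**Proof.** Let $f^*$ attain the maxima in $Th^*$. We have $r(f)+P(f)h-h=\eta$ and $r(f^*)+P(f^*)h-h\le\eta$. Averaging under the respective stationary distributions gives part 1.

Normalize $w=h-h^*$ so that $w(0)=0$. Then
$$P(f^*)w+g^*-\eta\ \le\ w\ \le\ P(f)w+g^*-\eta .$$
Iterating up to the first visit to $0$ gives $-\tau(\max\eta-g^*)\le w\le\tau(g^*-\min\eta)$. □

**3. The Simulation Algorithm.** A *round* is a random array $(Y(x,a))$ in which each $Y(x,a)$ has distribution $p_x(a)$. Different rounds are independent. Entries within a round may be arbitrarily dependent, which will matter in Section 4.

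Let $b$ be a power of two with $2\le b\le2\tau$, and let $\beta=1-1/b$. Define $Jv$ as the unique solution $z$ of
$$z=v/b+\beta Tz,\qquad\text{equivalently}\qquad Tz-z=\frac{z-v}{b-1}.\tag{3.1}$$
The map $J$ is monotone and commutes with adding constants. Hence it is nonexpansive for $\|\cdot\|$ and for $\mathrm{sp}$. Also
$$Jh^*=h^*+(b-1)g^*,\qquad \min v\le Jv\le\max v+b-1 .\tag{3.2}$$

Call $z$ an *upper solution* for $v$ if all the test quantities
$$\phi(x,a)=z(x)-v(x)/b-\beta\big(r(x,a)+p_x(a)z\big)\tag{3.3}$$
are nonnegative. An upper solution satisfies $z\ge Jv$. The constant vector $\max v+b$ is an upper solution.

We assume for now a procedure *Halve*, with input $(v,z,E)$ and parameter $\delta'$, that has the following properties.

$(\mathbf P_1)$ It uses one sweep and $O(b\log^3(2b)\log(Nb/\delta'))$ rounds.

$(\mathbf P_2)$ Suppose that $z$ is an upper solution for $v$, that $z-Jv\le E$, and that the rounds are independent of the input. Then, with probability at least $1-\delta'$, the output $z'$ is an upper solution with $z'-Jv\le E/2$.

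For $\epsilon,\delta\in(0,1/2]$ put $\ell=\ln(N\tau/(\epsilon\delta))$, and
$$\alpha=\frac b{16\tau},\qquad G=\lceil\log_2(2/\epsilon)\rceil,\qquad I=\lceil\alpha^{-1}\ln(16\tau)\rceil,\qquad Q=GI,$$
$$\zeta=\frac{\alpha\epsilon}8,\qquad\zeta'=\frac{\delta\zeta}{2nQ},\qquad M=\lceil\log_2(Qb/\zeta')\rceil,\qquad\delta'=\frac\delta{2QM}.$$
Algorithm $A(\epsilon,b)$ proceeds as follows.

*Initialization.* Store $M$ independent batches of rounds, each sufficient for one call of Halve. Set $h=0$.

*Phases $1,\dots,G$.* Set $z=h$, perform the following steps $I$ times, and then set $h=z$.

1. Let $v=(1-\alpha)z+\alpha h$.
2. Starting from the constant vector $\max v+b$, apply Halve $M$ times. The $i$-th call uses $E=2^{1-i}Qb$ and batch $i$.
3. Draw a fresh offset $\theta$ uniformly from $[0,\zeta)$. Round each coordinate of the result down to the grid $\theta+\zeta\mathbb Z$, and call the rounded vector $z$.

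*Termination.* With one sweep compute $\mathrm{res}(h)$ and a policy $f$ attaining the maxima in $Th$. Return $f$ if $\mathrm{res}(h)\le\epsilon$. Otherwise report failure.

The *ideal run* uses the same offsets, but replaces step 2 by the exact computation of $Jv$.

**Lemma 3.1** *In the ideal run every $v$ has $\mathrm{sp}(v)\le(Q-1)b$, and the final $h$ has $\mathrm{res}(h)\le\epsilon$.*

**Proof.** By (3.2), each pass increases the largest span seen so far by at most $b$. This gives the first claim.

Fix a phase, and let $\bar z$ be the fixed point of the contraction $z\mapsto J((1-\alpha)z+\alpha h)$. By (3.2),
$$\mathrm{sp}(\bar z-h^*)\le(1-\alpha)\,\mathrm{sp}(\bar z-h^*)+\alpha\,\mathrm{sp}(h-h^*).$$
Thus $\mathrm{sp}(\bar z-h^*)\le\mathrm{sp}(h-h^*)$, and Lemma 2.2 gives $\mathrm{sp}(\bar z-h)\le2\tau\,\mathrm{res}(h)$. By (3.1),
$$\mathrm{res}(\bar z)=\frac{\alpha\,\mathrm{sp}(\bar z-h)}{b-1}\le\frac{\mathrm{res}(h)}4 .$$
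At the end of the phase, $\mathrm{sp}(z-\bar z)\le2\tau e^{-\alpha I}\mathrm{res}(h)+\zeta/\alpha$. Therefore
$$\mathrm{res}(z)\le\mathrm{res}(\bar z)+2\,\mathrm{sp}(z-\bar z)\le\mathrm{res}(h)/2+\epsilon/4 .$$
Since $\mathrm{res}(0)\le1$, the final residual is at most $2^{-G}+\epsilon/2\le\epsilon$. □

**Theorem 3.2** *Under Assumption 2.1 and properties $P_1,P_2$, algorithm $A(\epsilon,b)$ uses $O(\tau\ell^3/b)$ sweeps and $O(b\ell^5)$ rounds. It returns a policy with probability at least $1-\delta$, and every policy it returns is $\epsilon$-optimal.*

**Proof.** The counts follow from $Q=O(\tau\ell^2/b)$ and $M=O(\ell)$. The last assertion follows from Lemma 2.2.

Let $v_1,\dots,v_Q$ be the vectors of step 1 in the ideal run. Each depends only on earlier offsets, and so is independent of the stored rounds. By Lemma 3.1 and (3.2), step 2 applied to $v_i$ starts with error at most $Qb$. Within step 2, the input of each call is independent of the batch it uses. Hence, with probability at least $1-QM\delta'=1-\delta/2$, step 2 applied to each $v_i$ returns a vector between $Jv_i$ and $Jv_i+\zeta'$.

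With probability at least $1-nQ\zeta'/\zeta=1-\delta/2$, no interval $(Jv_i(x),Jv_i(x)+\zeta']$ contains a point of the $i$-th grid. When both events occur, induction on $i$ shows that the actual and ideal runs have the same rounded iterates. Lemma 3.1 completes the proof. □

**4. The Estimation Procedure.** We first construct Halve. One sweep gives the test quantities (3.3). As in [4], the error solves a problem with the same transitions and modified rewards. Indeed, with $c=\phi/E\ge0$, the vector $u^*=(z-Jv)/E$ satisfies
$$u^*(x)=\min_a\{c(x,a)+\beta p_x(a)u^*\},\qquad0\le u^*\le1 .\tag{4.1}$$
Put
$$\lambda=\frac1{8b},\qquad L=\log_2(16b),\qquad\eta=\frac1{256L},\qquad\Lambda=\ln(16bN/\delta').$$
We compute $0=u_0\le u_1\le\dots\le u_{8b}$, with increments at most $\lambda$, and return $z'=z-Eu_{8b}$.

For $1\le j\le8b$, define the *block* $B=(i,j]$, whose length $|B|=j-i$ is the largest power of two dividing $j$. Call it *active* at times $j\le t<j+|B|$. By the binary expansion of $t$, the active blocks partition $(0,t]$, and there are at most $L$ of them. Write $\Delta_B=u_j-u_i$ and $R_B=\lambda|B|$. Then $0\le\Delta_B\le R_B\le1$. Blocks of equal length are disjoint, so $\sum_BR_B\le L$.

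Once $u_j$ is known, take $\lceil3|B|\Lambda/\eta^2\rceil$ unused rounds from the batch. For each pair, average over these rounds the quantity
$$X=W-\eta W^2/R_B,\qquad W=\Delta_B(Y(x,a))-\Delta_B(x).$$
Denote the average by $\bar X$, and set $\hat\Delta_B(x,a)=\Delta_B(x)+\bar X-\eta\lambda$. The iteration is
$$\begin{aligned}q_t(x)&=\min_a\Big\{c(x,a)+\beta\sum_{B\text{ active at }t}\hat\Delta_B(x,a)\Big\},\\ u_{t+1}(x)&=\min\big\{u_t(x)+\lambda,\ \max\{u_t(x),q_t(x)\}\big\}.\end{aligned}\tag{4.2}$$
When the pair is fixed, write $p=p_x(a)$ and $V_B=\sum_yp_y(\Delta_B(y)-\Delta_B(x))^2$.

**Lemma 4.1** *With probability at least $1-\delta'$, for all blocks and pairs,*
$$0\le p\Delta_B-\hat\Delta_B(x,a)\le2\eta V_B/R_B+2\eta\lambda .\tag{4.3}$$

**Proof.** Condition on the earlier rounds, and let $s$ be the number of rounds taken for $B$. We have $|X|\le2R_B$, $\mathbb EX^2\le4V_B$, and $\mathbb EX=p\Delta_B-\Delta_B(x)-\eta V_B/R_B$. By Bernstein's inequality, with probability at least $1-2e^{-\Lambda}$,
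$$|\bar X-\mathbb EX|\le\sqrt{\frac{8V_B\Lambda}s}+\frac{8R_B\Lambda}{3s}\le\frac{\eta V_B}{R_B}+\frac{3R_B\Lambda}{\eta s}\le\frac{\eta V_B}{R_B}+\eta\lambda .$$
This gives (4.3). A union bound finishes the proof, with no use of independence between pairs. □

**Lemma 4.2** *The procedure satisfies $P_1$ and $P_2$.*

**Proof.** Property $P_1$ follows from $\sum_B|B|\le8bL$. For $P_2$, assume (4.3) and define
$$s_t(x,a)=c(x,a)+\beta pu_t-u_t(x).$$
Then $s_t\ge0$ by induction. If $u_t(x)$ is left unchanged, $s_t(x,a)$ cannot decrease. Otherwise $u_{t+1}(x)\le q_t(x)\le c(x,a)+\beta pu_{t+1}$. The test quantities of $z'$ are $Es_{8b}$, so $z'$ is an upper solution. It remains to show that $u^*-u_{8b}\le1/2$.

Let $B=(i,j]$ be active at $t$. We have
$$V_B=p(\Delta_B^2)-\Delta_B(x)^2+2\Delta_B(x)\big(\Delta_B(x)-p\Delta_B\big),$$
$$\Delta_B(x)-p\Delta_B\le s_i-s_j\le s_i=s_t+(u_t-u_i)(x)-\beta p(u_t-u_i).$$
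Define $\psi_{B,t}=\Delta_B^2/R_B-2(u_t-u_i)$ while $B$ is active, and $\psi_{B,t}=0$ otherwise. Since $s_i\ge0$ and $1-\beta=8\lambda$,
$$V_B/R_B\le\beta p\psi_{B,t}-\psi_{B,t}(x)+2s_t+8\lambda .\tag{4.4}$$

In norm, $\psi_{B,t}$ changes by at most $R_B$ on activation, by at most $2R_B$ in total while active, and by at most $3R_B$ on deactivation. Hence $\Psi_t=\frac{64}{63}\,2\eta\sum_B\psi_{B,t}$ satisfies
$$\Psi_0=0,\qquad\sum_{t<8b}\|\Psi_{t+1}-\Psi_t\|\le\tfrac{64}{63}\cdot12\eta L<\tfrac18 .\tag{4.5}$$

Let $F_t=\max_x(u^*-u_t+\Psi_t)(x)$. Fix $x$ and consider two cases.

*Case 1.* If $u_{t+1}(x)=u_t(x)+\lambda$, then $(u^*-u_{t+1}+\Psi_t)(x)\le F_t-\lambda$.

*Case 2.* Otherwise $q_t(x)\le u_{t+1}(x)<u_t(x)+\lambda$. Take a minimizing action in (4.2), and put $e=c(x,a)+\beta pu_t-q_t(x)$. Then $s_t\le\lambda+e$. By (4.3) and (4.4),
$$e\le\tfrac{63}{64}\big(\beta p\Psi_t-\Psi_t(x)\big)+\tfrac1{64}s_t+\tfrac{18}{256}\lambda ,$$
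so $e\le\beta p\Psi_t-\Psi_t(x)+\lambda$. By (4.1), $(u^*-u_{t+1})(x)\le\beta p(u^*-u_t)+e$. Therefore
$$(u^*-u_{t+1}+\Psi_t)(x)\le\beta F_t+\lambda\le\max\{F_t,1/4\}-\lambda .$$

The two cases give $F_{t+1}\le\max\{F_t,1/4\}-\lambda+\|\Psi_{t+1}-\Psi_t\|$. Since $F_0\le1$, induction yields
$$F_t\le\max\{1-t\lambda,1/4\}+\sum_{i<t}\|\Psi_{i+1}-\Psi_i\| .$$
By (4.5), $F_{8b}\le3/8$ and $\|\Psi_{8b}\|\le1/8$. Thus $u^*-u_{8b}\le1/2$. □

We next remove the need for a simulator.

**Lemma 4.3** *There is a random trial, using $O(\log n)$ sweeps, that succeeds for each pair $(x,a)$ with probability $\Omega(1/\log^2n)$. Success is observable. Given success, the trial produces a state whose distribution is exactly $p_x(a)$.*

**Proof.** Let $d=\lceil\log_2n\rceil$. For $i\in\{0,1\}^d$, draw independently $Y_i$ uniform on $S$ and $U_i$ uniform on $(0,1)$. For a row $p$, put $Z_i=p_{Y_i}/U_i$. For $z\ge1$,
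$$\Pr[Y_i=y,\ Z_i\ge z]=p_y/(nz).$$
Thus, given the whole vector $Z$, each $Y_i$ with $Z_i\ge1$ has distribution $p$.

For a set $C$ of indices, a sweep with $v(y)=\sum_{i\in C:\,Y_i=y}1/U_i$ returns $\sum_{i\in C}Z_i$ for every row. Use the set of all indices, and the $d$ sets on which a given bit equals one. These sweeps determine, for every $j$,
$$\Gamma(j)=\sum_i\big(1-\mathrm{dist}(i,j)\big)Z_i\ \le\ Z_j ,$$
where dist is Hamming distance. Choose $j$ maximizing $\Gamma$, which can be done bit by bit. Declare success if $\Gamma(j)\ge1$, and output $Y_j$. The choice depends only on $Z$, and success implies $Z_j\ge1$. Hence the output has distribution $p$.

To bound the probability of success, note that $\Pr[\max_iZ_i>8]\le1/4$ and
$$\mathbb E\sum_i\min\{Z_i,8\}\le2\sum_yp_y\big(1+\ln(8/p_y)\big)\le2(1+\ln8n).$$
Put $R=8(1+\ln8n)$. By Markov's inequality, $\sum_{i\ne j}Z_i\le R$ with probability at least $1/2$, for each fixed $j$. The events $\{Z_j\ge1+dR,\ \sum_{i\ne j}Z_i\le R\}$ are disjoint, and each implies success. Their total probability is at least $1/(2+2dR)$. □

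**Theorem 4.4** *Under Assumption 2.1, for every $m\ge0$ there is an algorithm that simulates each pair at most $m$ times and uses*
$$O\big(\ell^9\min\{\sqrt\tau,\ 1+\tau/m\}\big)$$
*sweeps, where $\tau/0=\infty$. It returns a policy with probability at least $1-\delta$, and every policy it returns is $\epsilon$-optimal.*

**Proof.** Repeat the trial of Lemma 4.3 until every pair has succeeded, and keep the first output for each pair. This produces a round, and fresh trials produce independent rounds. With probability at least $1-\delta/2$, each of the rounds needed in Theorem 3.2 takes $O(\ell^3)$ trials. We report failure if this limit is exceeded.

Theorem 3.2, with $\delta/2$ in place of $\delta$, now gives an algorithm with no simulator and
$$O(b\ell^9+\tau\ell^3/b)\tag{4.6}$$
sweeps. Taking $b$ of order $\sqrt\tau$ gives the first bound.

For the second bound, use the simulator, with the largest admissible $b$ for which Theorem 3.2 needs at most $m$ rounds. This takes $O(\ell^3+\tau\ell^8/m)$ sweeps. If there is no such $b$, then $m=O(\ell^5)$, and (4.6) with $b=2$ suffices. □

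**5. The Lower Bound.** In this section the auxiliary letters of Sections 3 and 4 take new meanings. Fix an integer $\nu\ge0$. Let $\tau$ be large, and let $k,m\ge0$ be integers with
$$(k+1)(k+m+1)\le c\,\tau/\ln^5\tau .\tag{5.1}$$
Choose a prime $q\in[\tau,2\tau]$, and put
$$d=2\nu+16,\qquad K=k+2,\qquad\kappa=k+2m+1,\qquad\omega=2\sqrt{(d+8)\ln q},$$
$$D=\lceil33(d+9)\kappa\ln q\rceil,\qquad L=\lceil64\,\omega^6D\ln q\rceil .$$
Since $L=O(\kappa\ln^5\tau)$, we can choose $c=c(\nu)>0$ so that
$$2+K(2L+1)\le\frac\tau{12(d+8)} .\tag{5.2}$$
In particular $8\kappa$, $4D$ and $K^2$ are at most $q$. Below, $o(1)$ refers to $\tau\to\infty$, and $|\cdot|$ denotes the Euclidean norm on $\mathbb R^D$.

Let $\Sigma$ be the set of the $q^{d+9}$ polynomials over $\mathbb F_q$ of degree at most $d+8$. A *fingerprint* is a pair $(y,y')\in\mathbb F_q^2$, and $\sigma$ *matches* it if $\sigma(y)=y'$. A random fingerprint of $\sigma$ is $(y,\sigma(y))$ with $y$ uniform. A fixed $\sigma'\ne\sigma$ matches it with probability at most $(d+8)/q$.

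**Lemma 5.1** *There are vectors $w(\sigma)\in\{\pm D^{-1/2}\}^D$, $\sigma\in\Sigma$, such that for every orthogonal projection $\Pi$ of rank at most $\kappa$, at most $8\kappa$ polynomials satisfy $|\Pi w(\sigma)|^2>1/2$.*

**Proof.** Choose all signs independently at random. Since $|\Sigma|^2e^{-D/(16\kappa)}<1$, Hoeffding's inequality gives a choice with $\langle w(\sigma),w(\sigma')\rangle^2\le1/(8\kappa)$ for all $\sigma\ne\sigma'$.

Suppose that $t$ of the vectors have $|\Pi w|^2>1/2$, and let $W$ be the sum of $ww^\top$ over them. The Cauchy–Schwarz inequality gives
$$t^2/4\le(\mathrm{tr}\,\Pi W)^2\le\kappa\,\mathrm{tr}\,W^2\le\kappa t+t^2/8 .$$
Hence $t\le8\kappa$. □

*The process.* A *context* is a tuple $C=(j,F,F',t,s)$. It consists of a stage $1\le j\le K$, two fingerprints, a counter $0\le t<L$, and an integer score $s$ with $|s|\le t$. There are at most $q^6$ contexts. For each context and each $u\in\{1,\dots,q^d\}$ there is a vector $\xi(C,u)\in\mathbb R^D$, specified below. The transitions are as follows, with all random choices made independently.

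1. In state $0$ the controller names some $\sigma\in\Sigma$. The next state is $(K,F)$, where $F$ is a random fingerprint of $\sigma$.
2. In state $(j,F)$, $j\ge1$, it names some $\sigma\in\Sigma$. The next state is $(C,u)$, where $C=(j,F,F',0,0)$, $F'$ is a random fingerprint of $\sigma$, and $u$ is uniform.
3. In a *draw state* $(C,u)$ it chooses $a=\pm1$. The next state is $(C,i,\chi)$, where $1\le i\le D$ and $\chi=\pm1$, with probability
$$\frac{1+a\chi\,\xi_i(C,u)/\omega}{2D}.\tag{5.3}$$
4. In state $(C,i,\chi)$ it names some $\sigma$ that matches $F'$. Let $s'=s+\chi\,\mathrm{sgn}\,w_i(\sigma)$, and let $F''$ be a random fingerprint of $\sigma$. If $t+1<L$, the next state is the draw state with context $(j,F,F'',t+1,s')$ and a uniform $u$. If $t+1=L$, the next state is $(j-1,F'')$ when
$$s'\ge\frac L{\omega\sqrt D}\Big(\sqrt{2/\pi}+\frac3{8\omega^2}\Big),\tag{5.4}$$
and is the state *lose* otherwise.
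5. State $(0,F)$ leads to the state *win* if the zero polynomial matches $F$, and to *lose* otherwise.
6. From *win* or *lose* the process moves to $0$ with probability $4/\tau$, and otherwise stays.

The reward is one in *win* and zero elsewhere. Call this transition law $P$. The problem given to the algorithm has the law $P^+$, which jumps to a uniformly random state with probability $q^{-\nu-3}$ and otherwise follows $P$. Every policy is irreducible under $P^+$, and $N=\tau^{O(1)}$ for fixed $\nu$.

*The random data.* Let $\sigma_0=0$, and draw secrets $\sigma_1,\dots,\sigma_K$ independently and uniformly from $\Sigma$. Call a context of stage $j$ *planted* if $\sigma_j$ matches its first fingerprint $F$. For every context of stage $j$, put
$$\theta(C,u)=\langle w(\sigma_{j-1}),\xi(C,u)\rangle .$$
Given the secrets, the vectors $\xi(C,u)$ are independent. They are standard Gaussian in unplanted contexts. In planted contexts their density with respect to the standard Gaussian is
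$$\rho=\frac{1-\cos(\omega\theta)}{1-e^{-\omega^2/2}}\le3 .\tag{5.5}$$

Call the data *regular* if both of the following hold.

- All $|\xi_i(C,u)|\le\omega$, so that (5.3) defines probabilities.
- The average of $|\theta(C,u)|$ over $u$ is at least $\sqrt{2/\pi}+5/(8\omega^2)$ in every planted context, and at most $\sqrt{2/\pi}+1/(8\omega^2)$ in every other context.

**Lemma 5.2** *The data are regular with probability $1-o(1)$. For regular data, $P^+$ satisfies Assumption 2.1, and every $1/3$-optimal $f\in\mathcal D$ has $f(0)=\sigma_K$.*

**Proof.** Let $Z$ be standard normal, so $\mathbb E|Z|=\sqrt{2/\pi}$. Two integrations by parts and the Riemann–Lebesgue lemma give
$$\mathbb E\big[|Z|\cos\omega Z\big]=-\big(\sqrt{2/\pi}+o(1)\big)\omega^{-2}.$$
So under (5.5), $\mathbb E|\theta|\ge\sqrt{2/\pi}+3/(4\omega^2)$ for large $\tau$. Under both laws $\mathbb E\theta^2\le3$. By Chebyshev's inequality, the condition on averages fails with probability at most $192\,\omega^4q^{6-d}=o(1)$. The condition on entries fails with probability at most $6Dq^{d+6}e^{-\omega^2/2}=o(1)$.

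Now fix regular data and a policy $f$, and work first with $P$. Define the *true score* of stage $j$ as the sum of $\chi\,\mathrm{sgn}\,w_i(\sigma_{j-1})$ over its $L$ draws. Given the history and the current context $C$, but not $u$, the next term has mean
$$\frac1{q^d\,\omega\sqrt D}\sum_uf(C,u)\,\theta(C,u).$$
By the Azuma–Hoeffding inequality, a deviation of $L/(4\omega^3\sqrt D)$ from the sum of these means, in a given direction, has probability at most $e^{-L/(32\omega^6D)}\le q^{-2}$.

Consider a policy that names $\sigma_K$ in state $0$, names $\sigma_{j-1}$ in stage $j$ whenever permitted, and chooses $a=\mathrm{sgn}\,\theta$. Starting from $0$, it visits only planted contexts. It therefore reaches *win* with probability at least $1-Kq^{-2}$.

Next let $f(0)\ne\sigma_K$, and consider two exceptional events in a cycle from $0$.

- The controller names a wrong polynomial, but the correct one matches the resulting fingerprint. By (5.2), this has probability at most $1/12$.
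- Some stage $j$ is entered with a fingerprint that $\sigma_j$ does not match, and its true score satisfies (5.4). This has probability at most $Kq^{-2}$.

Suppose that neither occurs, and that stage $j$ is entered with a fingerprint not matched by $\sigma_j$. This is the case for $j=K$. If all names in the stage are $\sigma_{j-1}$, the score equals the true score, and the process moves to *lose*. Otherwise, from the first wrong name on, no fingerprint $F'$ is matched by $\sigma_{j-1}$, and all later names in the stage are wrong. The stage then ends in *lose*, or in a state $(j-1,F'')$ with $F''$ not matched by $\sigma_{j-1}$. By induction, *win* is not reached.

By (5.2), all passage times to $0$ have mean at most $\tau/2$. A cycle has mean length between $\tau/4$ and $\tau/2$, and a visit to *win* earns $\tau/4$ on average. The ratio formula for the average reward gives $g^*\ge1/2-o(1)$, and $g_f\le1/12+o(1)$ whenever $f(0)\ne\sigma_K$.

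Finally we pass to $P^+$. The passage times $\mu$ of a policy under $P$ satisfy $1+\sum_{y\ne0}p^+_{xy}\,2\mu(y)\le2\mu(x)$. Hence its passage times under $P^+$ are at most $2\mu\le\tau$. Its differential rewards under $P$ are bounded by $\tau/2$, so by Lemma 2.2, applied to this single policy, its average reward changes by at most $\tau q^{-\nu-3}$. The gap therefore exceeds $1/3$. □

*The information available.* We give the algorithm more than it requests. Put its random choices and all auxiliary randomness of the simulator into a seed.

A draw from (5.3) can be made by choosing $i$ uniformly and reading $\xi_i$. Thus all permitted simulations are determined by the seed and at most $2m$ coordinates of each vector. A sweep is determined by one linear functional of each vector. The same statements hold for $P^+$.

Accordingly, consider $k+1$ *disclosures*. The first reveals these coordinates. Each later one reveals one linear functional of every vector, chosen from the information already available. Disclosure $l$ also reveals in full all vectors of stages $1,\dots,l$.

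Let $\mathcal T_l$ consist of the seed and the first $l$ disclosures. For each vector, let $\Pi$ be the projection onto the span of its functionals revealed so far. Let $\mathcal S_l$ be the event that, after disclosure $l$,
$$|\Pi w(\sigma_{j-1})|^2\le1/2\quad\text{for every vector of every stage }j>l .$$

**Lemma 5.3** *For $1\le l\le k+1$, the event $\mathcal S_l$ fails with probability at most $2lq^{-2}$. Any function of $\mathcal T_{k+1}$ equals $\sigma_K$ with probability $o(1)$.*

**Proof.** Let $\mathbb P_l$ be the law in which stages $1,\dots,l$ are generated as described, and all vectors of later stages are standard Gaussian. The actual law is $\mathbb P_K$. Under $\mathbb P_l$, all disclosures are independent of $\sigma_{l+1},\dots,\sigma_K$.

Under $\mathbb P_0$, given the secrets and $\mathcal T_l$, the components $\xi-\Pi\xi$ are independent standard Gaussians on the kernels of their projections. This follows by induction on the revealed functionals, since each is fixed by earlier information.

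Consequently, the density of (secrets, $\mathcal T_l$) under any $\mathbb P_i$, relative to $\mathbb P_0$, is a product over the planted vectors of stages at most $i$. Each factor is a conditional mean of (5.5):
$$\bar\rho=\frac{1-e^{-\omega^2(1-|\Pi w|^2)/2}\cos(\omega\langle w,\Pi\xi\rangle)}{1-e^{-\omega^2/2}},\qquad w=w(\sigma_{j-1}).\tag{5.6}$$
We have $e^{-\omega^2/4}=q^{-d-8}$. So on $\mathcal S_l$, every factor from a stage beyond $l$ is at most $(1-q^{-d-8})^{-1}$. There are at most $q^{d+6}$ factors. Hence, for every event $\mathcal A$ determined by the secrets and $\mathcal T_l$,
$$\mathbb P_l(\mathcal A)\ge(1-q^{-2})\,\mathbb P_K(\mathcal A\cap\mathcal S_l).$$
Let $e_l$ be the total variation distance between the laws of (secrets, $\mathcal T_l$) under $\mathbb P_K$ and $\mathbb P_l$. Then $e_0=0$ and
$$e_l\le\mathbb P_K(\mathcal S_l^c)+q^{-2}.\tag{5.7}$$

The projections in $\mathcal S_l$ have rank at most $\kappa$ and are determined by $\mathcal T_{l-1}$. Under $\mathbb P_{l-1}$ they are independent of $\sigma_{j-1}$ for $j>l$. By Lemma 5.1,
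$$\mathbb P_K(\mathcal S_l^c)\le e_{l-1}+q^{d+6}\,\frac{8\kappa}{q^{d+9}}\le e_{l-1}+q^{-2}.\tag{5.8}$$
Relations (5.7) and (5.8) give $e_l\le2lq^{-2}$ and the first claim. Under $\mathbb P_{k+1}$ the secret $\sigma_K$ is independent of $\mathcal T_{k+1}$. Under $\mathbb P_K$ it is therefore guessed with probability at most $|\Sigma|^{-1}+e_{k+1}=o(1)$. □

**Theorem 5.4** *For every integer $\nu\ge0$ there is $c>0$ such that the following holds for all sufficiently large $\tau$. Let $k,m$ satisfy (5.1). Consider any randomized algorithm that simulates each pair at most $m$ times and performs at most $k$ other operations, each a sweep or an evaluation with tolerance $\tau^{-\nu}$.*

*Then there is a problem with $\tau^{O(1)}$ pairs, irreducible under every policy and satisfying Assumption 2.1, together with an admissible way of answering the evaluations, on which the algorithm finds a $1/3$-optimal policy with probability less than $1/2$.*

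**Proof.** Suppose first that there are no evaluations. Run the algorithm on the disclosures, extending its behavior arbitrarily, within its budget, when the data are not regular. By Lemmas 5.2 and 5.3, the probability that the data are regular and the algorithm succeeds is $o(1)$. The data are regular with probability $1-o(1)$, so some regular instance has the stated property.

We now show that one disclosure can answer an evaluation. Suppose that $f$ is submitted after disclosure $l$. For each context let
$$\bar\xi(C)=q^{-d}\sum_uf(C,u)\,\xi(C,u).$$
Let $\tilde\xi(C)$ be the same average with each $\xi$ replaced by $\Pi\xi$, and with its coordinates then clipped to $[-\omega,\omega]$. It is determined by $\mathcal T_l$.

Condition on the secrets and $\mathcal T_l$, and assume $\mathcal S_l$. The components $\xi-\Pi\xi$ are independent, and they vanish in stages at most $l$. In later stages, by (5.5) and (5.6), each has density at most $3$ relative to a standard Gaussian, and so has mean square norm at most $3D$. Gaussian integration by parts shows that its mean has norm at most $2\omega q^{-d-8}$. Thus, before clipping, the mean square error of $\tilde\xi(C)$ is at most
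$$3Dq^{-d}+4\omega^2q^{-2d-16}\le q^{1-d}.$$
By Markov's inequality, the error exceeds $q^{-\nu-3}$ with probability at most $q^{-9}$. For regular data, clipping cannot increase it. Sum over contexts and disclosures, and use Lemma 5.3 and $K^2\le q$. With probability $1-o(1)$, the data are regular and
$$|\tilde\xi(C)-\bar\xi(C)|\le q^{-\nu-3}\tag{5.9}$$
for all contexts and all evaluations.

To answer the evaluation, form the chain of $f$ under $P$, with $a\xi(C,u)$ replaced by $\tilde\xi(C)$ in (5.3). This chain is known from $\mathcal T_l$. Let $\tilde g,\tilde h$ be its average and differential rewards, so $\|\tilde h\|\le\tau/2$. Return $(\tilde g,\hat h)$, where $\hat h=P(f)\tilde h-\tilde g$ at draw states and $\hat h=\tilde h$ elsewhere. Computing this takes one disclosure.

The pair $(\tilde g,\hat h)$ satisfies the evaluation equations of $P$ exactly at draw states. Every other state gives equal probability to all draw states of a given context. By (5.9), its equation therefore holds within $\tau q^{-\nu-3}$. Under $P^+$, all the equations hold within $3\tau q^{-\nu-3}$. Lemma 2.2, applied to the single policy $f$, bounds the errors of $\tilde g$ and $\hat h$ by $6\tau^2q^{-\nu-3}\le\tau^{-\nu}$.

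Let the evaluation return this answer when it is within tolerance, and the exact answer otherwise. With probability $1-o(1)$ the resulting run coincides with the run on the disclosures. The argument of the first paragraph now applies. □

Theorem 5.4 shows that success with probability $1/2$ requires $k+1=\Omega(\min\{\sqrt\tau,\,1+\tau/m\}/\ln^5\tau)$. Together with Theorem 4.4, this proves (1.1).

**Remark 5.5** For sweeps and simulations, (1.1) also holds for discounted problems, with $H=1/(1-\gamma)\ge2$ in place of $\tau$ and with no recurrence assumption.

For the upper bound take $2\le b\le H$, $\alpha=(b-1)/(H-1)$, and a single phase with $h=0$. By (3.1), $\bar z$ is $\gamma$ times the optimal discounted value. The ideal run gives $\|z-\bar z\|\le He^{-\alpha I}+\zeta/\alpha$. This is at most $\epsilon/(4H^2)$ for $\zeta=\alpha\epsilon/(8H^2)$ and a suitable $I=O(\ell/\alpha)$. A policy attaining the maxima in $Tz$ loses at most
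$$2H\|z-\bar z\|\le2H^2\|z-\gamma Tz\|\le\epsilon ,$$
and one sweep checks the last inequality. The proofs of Theorems 3.2 and 4.4 are otherwise unchanged.

For the lower bound use $P$ with $\tau=H$, and make *win* and *lose* absorbing. By (5.2), the value at $0$ lies between $0.9H$ and $H$ times the probability of winning. So even an $H/2$-optimal policy must name $\sigma_K$.

**Remark 5.6** The lower bound uses both the limit on simulations at each pair and the fact that all rows are queried together in a sweep. It does not cover a total simulation budget that may be concentrated on a few pairs, products with the transposed transition matrix, Gauss–Seidel updates, or evaluations with no error.
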